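# Which regressors are fixed? One robust confidence interval for all designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a misspecified regression with $K$ regressors, each of the $2^K$ choices of fixed regressors defines its own estimand. The usual robust interval is valid for any one choice made in advance. We ask whether it is valid for many choices at once. The answer depends on the width $w$ of the family of designs, that is, the largest number of designs no two of which are nested. A nominal error rate $\alpha$ becomes at most $2\sqrt w\,\alpha$ in large samples, and the best possible factor is asymptotic to $\sqrt{\pi w}$. For any number of nested designs, 2.24 replaces 1.96, and a significant $t$ statistic determines the sign of every estimand without correction. For wide families, the sharp critical value is $(z_{\alpha/2}+\sqrt{2\log w})/2+o(1)$. No uniformly valid procedure improves on the sharp value, even in a randomized experiment whose covariates are pure noise. The coverage guarantees extend to clustered data.

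## 1 Introduction to inference across designs

When a regression model is wrong, its target depends on which regressors are held fixed. Abadie et al. (2014) and Buja et al. (2019) compare the two extreme choices. Jin and Rothenhäusler (2024) condition on a chosen set of attributes. Gao and Ding (2026) develop this mixed design for regressions in randomized and clustered experiments. For any one prespecified design, the Huber–White (HW) standard error is consistent or conservative.

All mixed designs produce the same regression output, yet their estimands can differ by amounts comparable to the standard error. A study that does not name its design leaves the choice to readers who have already seen the output. How often does the reported interval cover all of these estimands? To our knowledge, this question has not been studied. The existing results, combined with Bonferroni's inequality, multiply the error rate by the number of designs.

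We first show that the number of designs does not matter. A family of width $w$ multiplies the error rate by at most $2\sqrt w$. For conclusions about signs, the factor is at most $(w+1)/(2\sqrt w)$, which equals one for nested designs.

Second, we determine the worst case. The best factor for intervals is 2 when $w=1$ and is asymptotic to $\sqrt{\pi w}$. The sharp critical value of every wide family is determined, up to $o(1)$, by its width alone.

Third, we show that this cost cannot be avoided by learning from the data. A uniformly valid interval must pay it in full even when all the estimands coincide. This separates our problem from the post-selection inference of Berk et al. (2013), where the estimator varies and the relevant correlations can be computed from the design matrix. Vilfort (2026) also covers a class of estimands with one interval, but those estimands differ in their weights rather than in their source of randomness.

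**Table 1: Main results at nominal error rate $\alpha$**

| Family of designs | Quantity | Result | Theorem |
|---|---|---|---|
| Nested | coverage error | at most $2\alpha$; factor 2 is sharp | 2.1, 3.1 |
| Nested | sign error | at most $\alpha$ | 2.2 |
| Width $w$ | coverage error | at most $2\sqrt w\,\alpha$; best factor $\sim\sqrt{\pi w}$ | 2.1, 3.1 |
| All $2^K$ | critical value | $(z_{\alpha/2}+\sqrt{2K\log 2})/2+o(1)$ | 2.3, 3.2 |
| Any | length | no uniformly valid interval beats the sharp HW interval | 4.1 |

Section 2 gives the guarantees for $Z$-estimation, and Section 3 finds the worst case. Sections 4 and 5 treat experiments and clusters. Section 6 tabulates critical values, and Section 7 discusses limitations. All proofs are in the Supplementary Material.

**Notation.** Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $\bar\Phi(z_a)=a$. Let $H_d(c)=\mathbb P\{\|\mathcal N(0,I_d)\|\ge c\}$. A *chain* is a family of nested sets. By Dilworth (1950), a finite family of width $w$ can be partitioned into $w$ chains. By Sperner's theorem, the family of all subsets of $\{1,\dots,K\}$ has width $\binom K{\lfloor K/2\rfloor}$. The letter $C$ denotes constants free of $n$.

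## 2 Simultaneous robust inference based on $Z$-estimation

### 2.1 Families of designs

Let $(o_i,x_i)$, $i=1,\dots,n$, be i.i.d. random vectors. The data $o_i$ enter an estimating function $\psi(o_i;b)\in\mathbb R^p$. The list $x_i=(x_{i1},\dots,x_{iK})$ contains the variables that one might regard as fixed. We call them regressors, although they may be vector-valued, omitted from the working model, or unobserved.

A *design* is a set $S\subseteq\{1,\dots,K\}$. Write $x_{iS}=(x_{ik})_{k\in S}$ and $X_S=(x_{iS})_{i\le n}$. The estimator $\hat\beta$ and the estimand $\beta^S$ are the roots of
$$
\bar\psi(b)=\frac1n\sum_{i=1}^n\psi(o_i;b)
\quad\text{and}\quad
\Psi^S(b)=\frac1n\sum_{i=1}^n\mathbb E\{\psi(o_i;b)\mid x_{iS}\}.
$$
The empty set gives the random design, for which we write $\Psi$ and $\beta^{\rm r}$. The other sets give the mixed and fixed designs of Gao and Ding (2026). The distribution, $K$ and the family $\mathcal S$ of designs may depend on $n$, while $p$ is fixed.

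**Assumption 1.**

(a) The parameter space $\Theta$ is compact and convex, and $\beta^{\rm r}$ converges to an interior point. For each $\epsilon>0$, $\liminf_n\inf_{\|b-\beta^{\rm r}\|\ge\epsilon}\|\Psi(b)\|>0$.

(b) The function $\psi$ is twice continuously differentiable in $b$. It and its first two derivatives are bounded on $\Theta$ by $B(o)$, where $\sup_n\mathbb E B(o_i)^{2+\delta}<\infty$ for some $\delta>0$.

(c) The matrices $\Gamma=\nabla\Psi(\beta^{\rm r})$ and $\Delta=\mathbb E\{\psi(o_i;\beta^{\rm r})\psi(o_i;\beta^{\rm r})^{\rm T}\}$ have nonsingular limits.

Let $\theta$ be a $d$-dimensional subvector of $\beta$. Let $V$ be the corresponding block of $\Gamma^{-1}\Delta\Gamma^{-\rm T}$, and let $\hat V$ be the plug-in HW estimator of $V/n$. Define
$$
T_S=\hat V^{-1/2}(\hat\theta-\theta^S).
$$
The Wald region with critical value $c$ covers every $\theta^S$ exactly when $\max_{S\in\mathcal S}\|T_S\|\le c$.

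### 2.2 Confidence regions

**Theorem 2.1.** Suppose Assumption 1 holds and $\mathcal S$ has width at most a fixed $w$. For every $c>0$ and $t\ge0$,
$$
\limsup_{n\to\infty}\mathbb P\Big(\max_{S\in\mathcal S}\|T_S\|>c\Big)\le H_d(c-t)+wH_d(c+t).\tag{1}
$$
The left side is also at most $2\sqrt w\,H_d(c)$.

Theorem 2.1 allows the number of designs to grow arbitrarily fast. It also covers any design selected from $\mathcal S$ after seeing the data. The reason for the square root is that each error $T_S$ is asymptotically the average of two standard normal vectors. One of them is common to all designs and needs no multiplicity correction.

### 2.3 Signs

The estimands are random, so a conclusion about signs can be more reliable than the interval from which it is drawn.

**Theorem 2.2.** Under the conditions of Theorem 2.1 with $d=1$,
$$
\limsup_{n\to\infty}\mathbb P\Big(|\hat\theta|\ge z_{\alpha/2}\hat V^{1/2}\text{ and }\hat\theta\,\theta^S\le0\text{ for some }S\in\mathcal S\Big)\le\frac{w+1}{2\sqrt w}\,\alpha .
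$$

For nested designs the bound is $\alpha$, and it is attained when $\emptyset\in\mathcal S$ and $\theta^{\rm r}=0$. For two chains it is about $1.06\alpha$.

### 2.4 All designs with many regressors

**Theorem 2.3.** Suppose Assumption 1 holds with $B$ bounded by a constant, $d=1$, $K\to\infty$ and $K=o(\sqrt n)$. Then
$$
\limsup_{n\to\infty}\mathbb P\Big(\max_{S\subseteq\{1,\dots,K\}}|T_S|>\frac{z_{\alpha/2}+\sqrt{2K\log2}}2\Big)\le\alpha .
$$

For large $K$, this interval is about half as long as the Bonferroni interval.

## 3 The worst case

A *Gaussian model* on a finite family $\mathcal S$ is a centered, jointly Gaussian collection $\{U,(U_S)_{S\in\mathcal S}\}$ with $U\sim\mathcal N(0,I_d)$, $U_\emptyset=0$ if $\emptyset\in\mathcal S$, and
$$
\operatorname{cov}(U-U_S,\,U_R)=0\quad\text{for all }R\subseteq S\text{ in }\mathcal S.\tag{2}
$$
Here $U$ represents the standardized estimator and $U_S$ the standardized estimand. For fixed $\mathcal S$, every limit law of $(T_S)$ has the form $(U-U_S)$ by Lemma S2. Now take $d=1$ and define
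$$
m_{\mathcal S}(c)=\sup\mathbb P\Big(\max_{S\in\mathcal S}|U-U_S|>c\Big),\qquad
c_\alpha(\mathcal S)=\inf\{c>0:m_{\mathcal S}(c)\le\alpha\},
$$
where the supremum is over Gaussian models. Theorem 4.1 shows that $m_{\mathcal S}$ is the exact worst-case asymptotic error rate.

Let $C_w$ be the supremum of $m_{\mathcal S}(z_{\alpha/2})/\alpha$ over $\alpha\in(0,1)$ and families of width at most $w$.

**Theorem 3.1.** For every $w\ge1$,
$$
4^w\Big/\binom{2w}{w}\le C_w\le2\sqrt w .
$$
Moreover, $C_w/\sqrt{\pi w}\to1$ as $w\to\infty$.

In particular, $C_1=2$. The lower bound exceeds $\sqrt{\pi w}$, so the factor $2\sqrt w$ is always within 13% of the best one. Theorem 3.1 maximizes over families. The next result applies to each family separately.

**Theorem 3.2.** Fix $\alpha\in(0,1)$. Uniformly over families of width $w$, as $w\to\infty$,
$$
c_\alpha(\mathcal S)=\frac{z_{\alpha/2}+\sqrt{2\log w}}2+o(1).
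$$

For the family of all designs, this matches the critical value in Theorem 2.3.

## 4 Causal inference in randomized experiments

### 4.1 Estimands

Let $Z_i\sim\text{Bernoulli}(e)$ be independent of the potential outcomes $Y_i(1),Y_i(0)$, the regressors $x_i$ and the adjustment covariates $v_i$. We observe $y_i=Y_i(Z_i)$. Consider the difference in means, Fisher's additive regression, and the interacted regression of Lin (2013). For the last, we center $v_i$ at a parameter $\mu_v$ and append $v_i-\mu_v$ to the estimating function.

**Proposition 4.1.** For each of the three regressions and every design $S$, the estimand of the treatment coefficient is
$$
\tau^S=\frac1n\sum_{i=1}^n\mathbb E\{Y_i(1)-Y_i(0)\mid x_{iS}\}.
$$

Fixing nothing, then the covariates, and then also the potential outcomes gives the population, conditional and sample average effects of Imbens (2004). These designs are nested. Hence the usual 95% interval covers all three with asymptotic probability at least 90%, and the usual 5% test determines all three signs at the 5% level.

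Designs that are not nested matter even in simple models. Let the $x_{ik}$ be independent standard normals, and let $Y_i(1)-Y_i(0)=\tau+aK^{-1/2}\sum_kx_{ik}$ with $a>0$. Then
$$
\max_S\tau^S-\min_S\tau^S=aK^{-1/2}\sum_{k=1}^K|\bar x_k|,
$$
which has mean $a\sqrt{2K/(\pi n)}$. The standard error of the difference in means does not depend on $K$. For large $K$, the estimands therefore spread over a range longer than the usual interval.

### 4.2 No shorter interval exists

One might hope to estimate how the effect depends on $x_i$, and to use a smaller critical value when the dependence is weak. The next theorem rules this out in the absence of further restrictions.

Fix $K$ and $\mathcal S$, and take $e=1/2$. Let $\mathcal Q$ contain all joint laws with observed covariates $x_i\in[0,1]^K$ and
$$
Y_i(1)\sim\mathcal N(\tau/2,\,1/4),\qquad Y_i(0)\sim\mathcal N(-\tau/2,\,1/4)
$$
for some $\tau$. The difference in means then has $V=1$. Let $P_\tau\in\mathcal Q$ have a constant effect $\tau$ and uniform covariates independent of the potential outcomes. Under $P_\tau$, every $\tau^S$ equals $\tau$.

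**Theorem 4.1.**

(a) For the difference in means and every $c>0$,
$$
\lim_{n\to\infty}\sup_{Q\in\mathcal Q}Q\Big(\max_{S\in\mathcal S}|T_S|>c\Big)=m_{\mathcal S}(c).
$$

(b) Let $I_n$ be any interval computed from $(y_i,Z_i,x_i)_{i\le n}$ such that
$$
\liminf_{n\to\infty}\inf_{Q\in\mathcal Q}Q(\tau^S\in I_n\text{ for all }S\in\mathcal S)\ge1-\alpha .
$$
If $P_0\{\text{length}(I_n)\le2h/\sqrt n\}\to1$ for some $h>0$, then $h\ge c_\alpha(\mathcal S)$.

The HW interval with critical value $c_\alpha(\mathcal S)$ is thus uniformly valid, and no uniformly valid interval has a smaller limiting length at $P_0$. This holds for every family and every level, although at $P_0$ the treatment does nothing and the covariates are irrelevant.

## 5 Clustered data

Suppose that $M$ clusters are drawn independently from one distribution. Cluster $i$ has a random size $n_i$, and dependence within it is arbitrary. Let $x_i$ list the features of the cluster that might be fixed. If the cluster totals $\sum_j\psi(o_{ij};b)$ satisfy Assumption 1, then Theorems 2.1–2.3 apply with $n=M$, and $\hat V$ is the Liang–Zeger estimator.

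Under cluster randomization, the three regressions have estimand
$$
\tau^S=\frac{\sum_i\mathbb E\big[\sum_j\{Y_{ij}(1)-Y_{ij}(0)\}\mid x_{iS}\big]}{\sum_i\mathbb E(n_i\mid x_{iS})}.\tag{3}
$$
Successively fixing cluster sizes, covariates and potential outcomes again gives a chain.

**Remark 5.1.** For Lin's regression, $\hat V$ must come from the augmented estimating equations. The additive cluster correction of Gao and Ding (2026) omits the covariance between the cluster totals of residuals and covariates. This covariance is nonzero for pairs with i.i.d. covariates, $Y_{ij}(1)=v_{i1}+v_{i2}$ and $Y_{ij}(0)=0$.

## 6 Numerical critical values

For $d=1$, the bound (1) is minimized at $t=(\log w)/(2c)$ when this is below $c$. Table 2 evaluates that bound and the bound of Theorem 2.2. No simulation is involved.

**Table 2: Sufficient critical values for a simultaneous error rate of 5%, to two decimals**

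| Family | $w$ | Signs | Intervals | Bonferroni |
|---|---|---|---|---|
| Nested, any number | 1 | 1.96 | 2.24 | unbounded |
| All designs, $K=2$ | 2 | 1.99 | 2.37 | 2.50 |
| All designs, $K=5$ | 10 | 2.19 | 2.63 | 3.16 |
| All designs, $K=10$ | 252 | 2.73 | 3.06 | 4.06 |
| All designs, $K=20$ | 184,756 | 3.68 | 3.74 | 5.46 |

## 7 Discussion

Leaving the design unspecified costs little when the candidate designs are nested. Otherwise the cost is set by the width of the family, and uniform validity requires paying it.

Our guarantees are asymptotic. They also average over the regressors, because different designs condition on different variables. We have not found $C_w$ exactly for finite $w\ge2$.

Structural assumptions may permit shorter intervals. With independent regressors and all $2^K$ designs, Section 4.1 and Theorem 3.2 show that the sharp critical value still has order $\sqrt K$. Its leading constant remains open.

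## References

Abadie, A., Imbens, G. W. and Zheng, F. (2014). Inference for misspecified models with fixed regressors. *J. Amer. Statist. Assoc.* 109, 1601–1614.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14, 3487–3524.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* 41, 802–837.

Buja, A. et al. (2019). Models as approximations I. *Statist. Sci.* 34, 523–544.

Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. *Ann. of Math.* 51, 161–166.

Gao, M. and Ding, P. (2026). Misspecified regressions with mixed regressors: robust inference and causal interpretation. arXiv:2607.09536.

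Imbens, G. W. (2004). Nonparametric estimation of average treatment effects under exogeneity: a review. *Rev. Econ. Stat.* 86, 4–29.

Ito, M., Saito, A. and Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. *Proc. IEEE Globecom*, 99–102.

Jin, Y. and Rothenhäusler, D. (2024). Tailored inference for finite populations: conditional validity and transfer across distributions. *Biometrika* 111, 215–233.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Ann. Appl. Stat.* 7, 295–318.

Mulgund, A. (2026). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.

Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

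van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vilfort, V. (2026). Robust inference for weighted estimands. arXiv:2607.07524.

# Supplementary Material

We use two facts repeatedly.

**Chains.** Along a chain $S_1\subset\dots\subset S_k$ in a Gaussian model, (2) shows that $0,U_{S_1},\dots,U_{S_k},U$ has independent increments. The errors $U-U_S$ are partial sums of these increments in reverse order. When $d=1$, both sequences are distributed as a Brownian motion observed at finitely many times, with value $U$ at time one.

**Bridges.** A Brownian bridge on $[0,1]$ from $a>0$ to $b>0$ reaches zero with probability $e^{-2ab}$.

## S1 Proof of results in Section 2

Let $\varphi_i$ be $V^{-1/2}$ times the $\theta$-component of $-\Gamma^{-1}\psi(o_i;\beta^{\rm r})$. It has mean zero and covariance $I_d$. Define
$$
U_n=n^{-1/2}\sum_i\varphi_i,\qquad U_{nS}=\mathbb E(U_n\mid X_S)=n^{-1/2}\sum_i\mathbb E(\varphi_i\mid x_{iS}).
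$$
For a single design, the following expansion appears in Jin and Rothenhäusler (2024). We need it uniformly over designs.

**Lemma S1.** Under the conditions of Theorem 2.1 or Theorem 2.3, all the roots exist and are unique with probability tending to one. Uniformly in $S$,
$$
\sqrt nV^{-1/2}(\hat\theta-\theta^{\rm r})=U_n+o_{\mathbb P}(1),\qquad
\sqrt nV^{-1/2}(\theta^S-\theta^{\rm r})=U_{nS}+o_{\mathbb P}(1),
$$
and $T_S=U_n-U_{nS}+o_{\mathbb P}(1)$.

*Proof.* Put
$$
A_n=\sqrt n\sup_{b\in\Theta}\big\{\|\bar\psi(b)-\Psi(b)\|+\|\nabla\bar\psi(b)-\nabla\Psi(b)\|\big\},\qquad
A_n^*=A_n\vee\max_S\mathbb E(A_n\mid X_S).
$$
The maximal inequality for Lipschitz classes gives $\mathbb EA_n\le C$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

Under Theorem 2.1, Doob's inequality on each chain gives $\mathbb P(A_n^*>a)\le(w+1)C/a$. Under Theorem 2.3, the bounded differences inequality gives $\mathbb Ee^{\lambda A_n}\le e^{C\lambda+C\lambda^2}$ for $\lambda>0$. By Jensen's inequality, the same bound holds for each $\mathbb E(A_n\mid X_S)$. Summing over designs with $\lambda=\sqrt K$ gives $A_n^*=O_{\mathbb P}(\sqrt K)$. In both cases $(A_n^*)^2/\sqrt n=o_{\mathbb P}(1)$.

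Since $\Psi^S=\mathbb E(\bar\psi\mid X_S)$, it and its derivative are uniformly within $A_n^*/\sqrt n$ of $\Psi$ and $\nabla\Psi$. With probability tending to one, every map $b\mapsto b-\Gamma^{-1}\Psi^S(b)$ is therefore a $1/2$-contraction of a ball of fixed small radius about $\beta^{\rm r}$. Assumption 1(a) excludes roots outside that ball. The unique root satisfies $\|\beta^S-\beta^{\rm r}\|\le CA_n^*/\sqrt n$, and Taylor's theorem gives
$$
\|\beta^S-\beta^{\rm r}+\Gamma^{-1}\Psi^S(\beta^{\rm r})\|\le C(A_n^*)^2/n .
$$
The same argument applies to $\hat\beta$. This proves the two expansions.

Finally, $\max_S\|U_{nS}\|\le CA_n^*$. By Assumption 1(b) and the law of large numbers, $n\hat V-V=o_{\mathbb P}(1)$. For bounded $B$, this difference is $O_{\mathbb P}(n^{-1/2})$. The claim for $T_S$ follows. ∎

**Lemma S2.** Under the conditions of Theorem 2.1, for any $\eta>0$ there are subfamilies $\mathcal S'\subseteq\mathcal S$ of bounded size and maps $S\mapsto S'\in\mathcal S'$ such that
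$$
\limsup_n\mathbb P\Big(\max_S\|U_{nS}-U_{nS'}\|>\eta/2\Big)\le\eta .
$$
For families of bounded size, every subsequence has a further subsequence along which $\{U_n,(U_{nS})\}$ converges in law to a Gaussian model.

*Proof.* Fix $\epsilon\in(0,1)$. Along each chain, $\mathbb E\|U_{nS}\|^2$ is nondecreasing and lies in $[0,d]$. Group the designs of the chain by $\lfloor\mathbb E\|U_{nS}\|^2/\epsilon\rfloor$, and let $S'$ be the smallest member of the group of $S$. There are at most $w(d/\epsilon+1)$ groups.

Within a group, $U_{nS}-U_{nS'}$ is a martingale. Its last term is a normalized i.i.d. sum with second moment at most $\epsilon$. The inequalities of Doob and Rosenthal bound the $(2+\delta)$th moment of its maximum by $C(\epsilon^{1+\delta/2}+n^{-\delta/2})$. The sum over groups is at most $Cw\epsilon^{\delta/2}+o(1)$. Take $\epsilon$ small and apply Markov's inequality.

For the second claim, the covariances of $\{U_n,(U_{nS})\}$ satisfy (2) exactly. Pass to a subsequence on which the pattern of inclusions is constant and the covariance matrix converges. Then apply Lyapunov's central limit theorem. ∎

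*Proof of Theorem 2.1.* First consider a Gaussian model, partitioned into $w$ chains. For chain $l$, let $G_l$ be the first of the reversed partial sums whose norm is at least $c$. If there is none, set $G_l=U$.

As in Lévy's reflection argument, changing the signs of all later increments preserves their joint law. Hence $2G_l-U\sim\mathcal N(0,I_d)$. If chain $l$ contains an error of norm at least $c$, then
$$
\|U\|+\|2G_l-U\|\ge2c .
$$
So either $\|U\|\ge c-t$, or $\|2G_l-U\|\ge c+t$ for some $l$. This gives
$$
\mathbb P\Big(\max_S\|U-U_S\|\ge c\Big)\le H_d(c-t)+wH_d(c+t).\tag{S1}
$$
By Lemmas S1 and S2 and the portmanteau theorem, the left side of (1) is at most $H_d(c-\eta-t)+wH_d(c-\eta+t)+\eta$. Let $\eta\to0$.

The second claim is trivial if $\sqrt wH_d(c)\ge1$. Otherwise choose $t$ with $H_d(c-t)=\sqrt wH_d(c)$. The chi density is log-concave, and hence so is $H_d$. Thus $H_d(c+t)\le H_d(c)/\sqrt w$, and the right side of (S1) is at most $2\sqrt wH_d(c)$. ∎

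*Proof of Theorem 2.2.* Put $c=z_{\alpha/2}$. By symmetry and passage to a subsequence, we may assume $\sqrt n\,\theta^{\rm r}/\sqrt V\to\mu\in[0,\infty]$. If $\mu=\infty$, then $\hat\theta$ and all the $\theta^S$ are positive with probability tending to one.

Let $\mu<\infty$ and $0<\eta<c/2$. By Lemmas S1 and S2, the limiting error probability is at most $\eta$ plus the probability, in some Gaussian model of width at most $w$, of
$$
\Big\{\mu+U\ge c-\eta,\ \min_S(\mu+U_S)\le\eta\Big\}\cup\{\mu+U\le-c+\eta\}.
$$
Given $\mu+U=y\ge c-\eta$, each chain samples a bridge from $\mu$ to $y$. It takes a value at most $\eta$ with probability at most $e^{-2(\mu-\eta)_+(y-\eta)}$. Take a union bound over chains, integrate over $y$, and let $\eta\to0$. With $a=e^{\mu y}\ge1$, the resulting bound is
$$
\int_c^\infty\big\{\min(1,we^{-2\mu y})\phi(y-\mu)+\phi(y+\mu)\big\}dy
=e^{-\mu^2/2}\int_c^\infty\Big\{\min\Big(a,\frac wa\Big)+\frac1a\Big\}\phi(y)\,dy .
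$$
The last expression in braces is largest at $a=\sqrt w$, where it equals $(w+1)/\sqrt w$. Since $\bar\Phi(c)=\alpha/2$, the result follows. ∎

*Proof of Theorem 2.3.* The variable $\varphi_i-2\mathbb E(\varphi_i\mid x_{iS})$ is bounded and has mean zero and variance one. Bernstein's inequality gives
$$
\mathbb P\big(|U_n-2U_{nS}|>\sqrt{2t}+Ct/\sqrt n\big)\le2e^{-t}.
$$
Take $t=K\log2+\log K$ and sum over the $2^K$ designs. Since $K=o(\sqrt n)$, we obtain $\max_S|U_n-2U_{nS}|\le\sqrt{2K\log2}+o_{\mathbb P}(1)$. By Lemma S1,
$$
2\max_S|T_S|\le|U_n|+\sqrt{2K\log2}+o_{\mathbb P}(1).
$$
The result follows because $U_n$ converges in law to $\mathcal N(0,1)$. ∎

## S2 Proof of results in Section 3

Let $\gamma$ be standard Gaussian measure on $\mathbb R^k$. We use the following result of Nakamura and Tsuji (2025, Theorem 2.4 and Lemma 2.6, specialized as in their Section 2.2). If $g_1,\dots,g_w\ge0$ are log-concave, $0<\int g_l\,d\gamma<\infty$ and $\int xg_l\,d\gamma=0$, then
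$$
\int\prod_lg_l\,d\gamma\ge\prod_l\int g_l\,d\gamma .\tag{S2}
$$
The next lemma removes the centering condition by the tilting method of Mulgund (2026). A tilted form of (S2) also appears in *Convex-order minorants and Gaussian correlation inequalities* (arXiv:2612.29273).

**Lemma S3.** For every $\epsilon>0$ there is $q_0\in(0,1/2)$, free of $k$ and $w$, with the following property. If $D_1,\dots,D_w$ are closed convex sets with $\gamma(D_l)\ge1-q$ and $0<q<q_0$, then
$$
\gamma(D_1\cap\dots\cap D_w)\ge e^{-(1+\epsilon)wq}.
$$

*Proof.* By intersecting with a large ball and increasing $q$ arbitrarily little, we may assume the sets are compact. Each contains zero in its interior because its measure exceeds $1/2$. Let $D=\bigcap_lD_l$. For $a\in\operatorname{int}D$, define
$$
F_l(a)=\min_t\log\int_{D_l-a}e^{t^{\rm T}x}d\gamma(x)=\frac{\|a\|^2}2-\Lambda_l^*(a),
$$
where $\Lambda_l^*$ is the Legendre transform of $\Lambda_l(s)=\log\int_{D_l}e^{s^{\rm T}y}d\gamma(y)$. The equality follows by substituting $y=x+a$ and $s=t+a$.

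The map $\nabla\Lambda_l$ is a diffeomorphism onto $\operatorname{int}D_l$. Hence the minimizer $t_l(a)$ is unique, and $\nabla F_l(a)=-t_l(a)$. Also $F_l\le0$. Supporting hyperplanes have measure zero, so $\Lambda_l^*$ tends to infinity at the boundary of $D_l$. It follows that
$$
J(a)=-\|a\|^2/2+\sum_lF_l(a)
$$
attains its maximum in $\operatorname{int}D$. At the maximizer, $a=-\sum_lt_l(a)$.

The functions $g_l(x)=1(x\in D_l-a)e^{t_l(a)^{\rm T}x}$ are log-concave. They are centered by the first-order condition for $t_l(a)$. Their product integrates to
$$
\int_{D-a}e^{-a^{\rm T}x}d\gamma(x)=e^{\|a\|^2/2}\gamma(D).
$$
So (S2) gives $\log\gamma(D)\ge J(a)\ge J(0)=\sum_lF_l(0)$.

It remains to bound $F_l(0)$. Among sets of measure at least $1-q$, a half-space minimizes the integral of $e^{t^{\rm T}x}$. Therefore $e^{F_l(0)}\ge\inf_{r\ge0}f(r)$, where $f(r)=\int_{-\infty}^{z_q}e^{rx}\phi(x)dx$. We have $f(0)=1-q$ and $f'(0)=-\phi(z_q)$. For small $q$ and all $r\ge0$, $f''(r)\ge\int_0^{z_q}x^2\phi(x)dx\ge1/4$. Hence
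$$
\inf_{r\ge0}f(r)\ge1-q-2\phi(z_q)^2 .
$$
The lemma follows because $\phi(z_q)^2=o(q)$ as $q\to0$. ∎

*Proof of Theorem 3.1.* The bound $C_w\le2\sqrt w$ was shown after (S1).

**Lower bound.** Take $w$ disjoint lists of $L$ regressors. Let $\mathcal S$ consist of their initial segments, including the empty set. This family has width $w$. Let $b_1,\dots,b_w$ be independent standard Brownian bridges, independent of $U$. To the segment of length $j$ in list $l$, assign
$$
U_S=(j/L)U+b_l(j/L).
$$
This satisfies (2), because each $tU+b_l(t)$ is a Brownian motion.

Let $L\to\infty$ along powers of two. Given $U=u\in[0,c]$, the $w$ error paths exceed $c$ independently, each with limiting probability $e^{-2c(c-u)}$. By symmetry in $u$,
$$
C_w\ge1+\frac1{\bar\Phi(c)}\int_0^c\big[1-\{1-e^{-2c(c-u)}\}^w\big]\phi(u)\,du .
$$
Substitute $u=c-s/c$ and let $c\to\infty$. Since $\phi(c-s/c)/\{c\bar\Phi(c)\}\to e^s$, Fatou's lemma gives
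$$
C_w\ge1+\int_0^\infty\{1-(1-e^{-2s})^w\}e^s\,ds=\mathbb E\exp\Big(\tfrac12\max_{l\le w}E_l\Big),
$$
where the $E_l$ are independent standard exponentials. Their maximum has the law of $\sum_{l\le w}E_l/l$. The expectation is therefore $\prod_{l\le w}\{1-1/(2l)\}^{-1}=4^w/\binom{2w}w$, which is asymptotic to $\sqrt{\pi w}$.

**Asymptotic upper bound.** Fix $\epsilon>0$ and a Gaussian model of width at most $w$. Write $(U_S)$ as a linear function of $U$ and an independent standard Gaussian vector $\xi$. Given $U=u$, the event that all errors in one chain lie in $[-c,c]$ is a closed convex set in $\xi$. Its complement has probability at most
$$
q(u)=e^{-2c(c-u)}+e^{-2c(c+u)} .
$$
If $q(u)<q_0$, Lemma S3 and concavity give
$$
\mathbb P\Big(\max_S|U-U_S|>c\ \Big|\ U=u\Big)\le(1+\epsilon)\{1-e^{-wq(u)}\}.
$$
If $q(u)\ge q_0$, the right side is at least one once $w$ exceeds a threshold depending only on $\epsilon$. For such $w$, the bound holds for all $u$.

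The function $1-e^{-x}$ is subadditive, and $\phi(c-s/c)\le\phi(c)e^s$. Integrating over $u$ therefore gives
$$
m_{\mathcal S}(c)\le2(1+\epsilon)\frac{\phi(c)}c\int_{-\infty}^\infty\{1-\exp(-we^{-2s})\}e^s\,ds
=2(1+\epsilon)\frac{\phi(c)}c\sqrt{\pi w}.
$$
Let $\alpha=2\bar\Phi(c)$, and recall that $\phi(c)/c\le(1+c^{-2})\bar\Phi(c)$. For $c\ge\epsilon^{-1/2}$, we get $m_{\mathcal S}(c)/\alpha\le(1+\epsilon)^2\sqrt{\pi w}$. For smaller $c$, the ratio is at most $1/\{2\bar\Phi(\epsilon^{-1/2})\}$, which does not depend on $w$. Let $w\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Theorem 3.2.* For $0<\epsilon<\alpha$ and large $w$, (S1) gives
$$
2c_\alpha(\mathcal S)\le z_{(\alpha-\epsilon)/2}+z_{\epsilon/(2w)}=z_{(\alpha-\epsilon)/2}+\sqrt{2\log w}+o(1).
$$
Letting $\epsilon\to0$ proves the upper bound.

For the lower bound, choose $S_1,\dots,S_w\in\mathcal S$ with no two nested. Let $U,\xi_1,\dots,\xi_w$ be independent standard normals, and set
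$$
U_S=\mathbb E(U\mid U+\xi_l:\ S_l\subseteq S).
$$
This is a Gaussian model with $U-U_{S_l}=(U-\xi_l)/2$. Both $\max_l\xi_l$ and $-\min_l\xi_l$ equal $\sqrt{2\log w}+o_{\mathbb P}(1)$. Hence
$$
2\max_l|U-U_{S_l}|=|U|+\sqrt{2\log w}+o_{\mathbb P}(1).
$$
Both bounds depend on $\mathcal S$ only through $w$. ∎

## S3 Proof of results in Sections 4 and 5

*Proof of Proposition 4.1 and (3).* Write $\bar{\mathbb E}f=n^{-1}\sum_i\mathbb E(f_i\mid x_{iS})$. Let $b_0$ be the intercept, and let $g_1,g_0$ be the slopes in the two arms. By independence of $Z_i$, the equations for the intercept and the treatment coefficient are equivalent to
$$
\bar{\mathbb E}Y(1)=b_0+\theta+g_1^{\rm T}\bar{\mathbb E}(v-\mu_v),\qquad
\bar{\mathbb E}Y(0)=b_0+g_0^{\rm T}\bar{\mathbb E}(v-\mu_v).
$$
In the first two regressions, $g_1=g_0$ and $\mu_v=0$. In Lin's regression, the appended equation gives $\bar{\mathbb E}(v-\mu_v)=0$. Subtracting yields $\theta=\tau^S$. With cluster totals, $b_0$ and $\theta$ are multiplied by the average of $\mathbb E(n_i\mid x_{iS})$, which gives (3). ∎

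*Proof of Theorem 4.1.* We first prove that any intervals satisfying the length condition in (b) obey
$$
\liminf_n\sup_{Q\in\mathcal Q}Q(\tau^S\notin I_n\text{ for some }S\in\mathcal S)\ge m_{\mathcal S}(h).\tag{S3}
$$
Step 1 uses the secret sharing scheme of Ito et al. (1987). Step 2 hides dependence in the fine structure of continuous covariates, in the spirit of Shah and Peters (2020) and Barber (2020).

**Step 1: Realizing a Gaussian model.** Fix a Gaussian model, and give each unit an independent copy $\{u_i,(u_{iS})\}$. Set
$$
Y_i(1)=-Y_i(0)=(\tau+u_i)/2 .
$$
Round each $u_{iR}$ to a value $\tilde u_{iR}$ on a grid of $L_n$ points, with mean squared error tending to zero. Label the grid by the residues modulo $L_n$.

For each nonempty $R\in\mathcal S$, draw residues $(s_{iRk})_{k\in R}$ uniformly, subject to their sum being the label of $\tilde u_{iR}$. Make these draws independently over $i$ and $R$. Let $s_{ik}=(s_{iRk})_{R\ni k}$.

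The variables $s_{iS}$ determine $\tilde u_{iR}$ for every $R\subseteq S$. For $R\not\subseteq S$, the visible residues are independent uniform noise. By (2), $u_i-u_{iS}$ is independent of $(u_{iR})_{R\subseteq S}$. Therefore, for $S\in\mathcal S$,
$$
\mathbb E(u_i\mid s_{iS})=\mathbb E(u_{iS}\mid\tilde u_{iR}:R\subseteq S).
$$
This differs from $u_{iS}$ by a variable with mean zero and vanishing variance. Hence
$$
n^{-1/2}\sum_i\mathbb E(u_i\mid s_{iS})=U_S+o_{\mathbb P}(1),\tag{S4}
$$
where $U=n^{-1/2}\sum_iu_i$ and $U_S=n^{-1/2}\sum_iu_{iS}$ have exactly the law of the chosen model.

**Step 2: Hiding the construction.** Label the possible values of each $s_{ik}$ by distinct residues modulo a common integer $L_n'$. Divide $[0,1)$ into $n^3$ equal blocks, and each block into $L_n'$ equal cells. Fix a key $\kappa=(\kappa_{kb})$, with one residue for each regressor $k$ and block $b$. To generate $x_{ik}$, choose a block $b$ uniformly. Then choose a uniform point in its cell numbered $s_{ik}+\kappa_{kb}$ modulo $L_n'$.

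Each pair $(\tau,\kappa)$ defines a law in $\mathcal Q$. Under that law, $x_{iS}$ is equivalent to $s_{iS}$ together with independent noise. Thus
$$
\tau^S=\tau+n^{-1}\sum_i\mathbb E(u_i\mid s_{iS}),
$$
an expression that does not involve the key.

Now draw the key uniformly. With probability at least $1-K/n$, no two units share a block for any regressor. On that event, the shifts that are used are independent and uniform. So, at a cost of $K/n$ in total variation, we may replace the $x_i$ by uniform vectors independent of all the $u$, $s$ and $Z$ variables.

After this replacement, the observed data are equivalent to $(Z_i,x_i,\tau+u_i)_{i\le n}$, because $\tau+u_i=2(2Z_i-1)y_i$. Given $\tau$, they have the same law as under $P_\tau$.

**Step 3: Bounding the coverage.** Draw $\mu=\sqrt n\,\tau$ independently from $\mathcal N(0,\lambda^2)$. For each $\mu$, the law of the sample under $P_{\mu/\sqrt n}$ is contiguous to its law under $P_0$. By dominated convergence, $I_n$ has length at most $2h/\sqrt n$ with probability tending to one.

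The data are equivalent to $\mu+U$ together with $(Z_i,x_i,u_i-\bar u)_{i\le n}$. The latter variables are independent of $\{\mu,U,(U_S)\}$. Given the data, the vector $(\mu+U_S)_{S\in\mathcal S}$ is therefore Gaussian. Its covariance is that of
$$
G_S^\lambda=U-U_S-\mathbb E(U-U_S\mid\mu+U).
$$
By (S4), $\sqrt n\,\tau^S=\mu+U_S+o_{\mathbb P}(1)$.

By Anderson (1955), a Gaussian vector is most likely to fall in a cube of given size when the cube is centered at its mean. For every $\epsilon>0$, the simultaneous coverage averaged over $(\mu,\kappa)$ is thus at most
$$
\mathbb P\Big(\max_S|G_S^\lambda|\le h+\epsilon\Big)+o(1).
$$
The infimum of the coverage over $\mathcal Q$ is no larger than this average. The variable $\mathbb E(U-U_S\mid\mu+U)$ has variance at most $1/(1+\lambda^2)$. Let $n\to\infty$, then $\lambda\to\infty$, and then $\epsilon\to0$. Taking the supremum over Gaussian models proves (S3).

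**Step 4: Conclusion.** In part (b), (S3) gives $m_{\mathcal S}(h)\le\alpha$, so $h\ge c_\alpha(\mathcal S)$.

For the lower bound in (a), apply (S3) to the HW interval with any $h>c$, and let $h\downarrow c$. This is valid because $m_{\mathcal S}$, a supremum of nonincreasing right-continuous functions, is right-continuous.

For the upper bound in (a), subtracting $(2z-1)\tau/2$ from $Y_i(z)$ leaves every $T_S$ unchanged. We may therefore take $\tau=0$. Any sequence of such laws satisfies Assumption 1. By Lemmas S1 and S2, each limit law of $\max_S|T_S|$ is that of $\max_S|U-U_S|$ in a Gaussian model on $\mathcal S$. This law has no atom at $c>0$, so the limiting error probability is at most $m_{\mathcal S}(c)$. ∎
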